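# A bounded-speed neurodynamic approach to convex optimization with settling time linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a recurrent neural network with adaptive weights for minimizing a finite convex function over a compact convex subset of $\mathbb R^n$. The network is an explicit autonomous differential inclusion with $n(n+3)/2$ state variables. It reads subgradients only at its current point, and both the point and the weights move at speed at most one. Suppose that the constraint set lies within distance $R$ of the initial point and that the penalty parameter exceeds a local Lipschitz constant of the objective. We prove that every state then reaches an exact optimal solution by time $nR$. No smoothness, growth condition or Łojasiewicz inequality is required. We also use the network as the inner loop of a switched network that stores polynomially many half-spaces and settles by time $C\sqrt n\,R$, which is the best possible order. In this second result the absolute constant $C$ is very large, and no efficient computation of the switching points is claimed.

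**Keywords:** Nonsmooth convex optimization, neurodynamic approach, anti-Hebbian learning, bounded speed, convergence in finite time.

## 1. Introduction

We study the convex program

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in\Omega,\end{array}\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex, possibly nonsmooth, and $\Omega$ is nonempty, compact and convex. Throughout, $R>0$ is the radius of a ball that is centered at the initial point and contains $\Omega$.

Analog networks for optimization go back to Tank & Hopfield (1986) and Kennedy & Chua (1988). Forti et al. (2004, 2006) extended them to nonsmooth problems. For a general constraint set, Qin et al. (2016) proposed the network

$$\sigma\dot x\in-\partial F_\lambda(x),\qquad F_\lambda=f+\lambda d_\Omega,\tag{2}$$

where $d_\Omega$ is the distance to $\Omega$. They proved convergence to an optimal solution. For subanalytic data, they also obtained finite-time, exponential or power-law estimates according to the Łojasiewicz exponent at the limit.

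The motivation for such networks is real-time computation, which calls for a deadline known in advance. The estimates above depend on the individual problem, and (2) need not settle in finite time. Finite-time and fixed-time flows are available under curvature or growth assumptions (Cortés (2006); Garg & Panagou (2021)) or through Newton-type dynamics (Wu et al. (2025)).

Since a larger gain shortens any settling time, a meaningful comparison must fix the maximal speed. We normalize it to one, so that the settling time is at least the length of the trajectory. The trajectories of (2) have length at most $2^{O(n\log n)}R$ (Manselli & Pucci (1991); see also Gupta et al. (2021)). They can be exponentially long even when the Łojasiewicz exponent is zero, as Example 2 below shows.

Short paths are known in the theory of nested convex body chasing. Bubeck et al. (2020) obtained movement $nR$ with the Steiner point, and $O(\sqrt{n\log n}\,R)$ by combining it with weighted centroids. Chen & Liang (2026) reached $O(\sqrt n\,R)$, matching the lower bound of Friedman & Linial (1993). These rules take an entire convex set as input. In exact optimization that set is the intersection of all subgradient half-spaces seen so far, and their number has no a priori bound. The rules therefore do not supply a network of fixed size.

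Our main result is that the following network, started with $W(0)=RI$, meets a universal deadline:

$$\dot x=-v,\qquad \dot W=-vv^T,\qquad v=\frac{W^2g}{\|W^2g\|},\quad g\in\partial F_\lambda(x).\tag{3}$$

If $\lambda$ exceeds a local Lipschitz constant of $f$, every state reaches an exact optimal solution of (1) by time $nR$. To our knowledge, this is the first explicit finite-dimensional first-order system with bounded speed whose settling time on all programs (1) is polynomial in $n$.

The weight update is an anti-Hebbian rule in the sense of Földiák (1990). The analysis rests on the localization idea of the ellipsoid method (Yudin & Nemirovski (1976); Shor (1977)). The new point is that (3) preserves the localization while the *sum of the semiaxes* decreases at unit rate.

Section 2 collects the known facts that we use. Section 3 analyzes (3), together with an extension beyond convexity and a discretization. Section 4 attains the optimal order $\sqrt n\,R$ with polynomially many stored half-spaces, and gives two examples. Section 5 contains the conclusions, and the longer proofs are in the Appendix.

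## 2. Preliminaries

We write $\overline B(x,r)$ for a closed Euclidean ball, $\overline B$ for the closed unit ball, and $\preceq$ for the usual order on symmetric matrices.

### 2.1. Nonsmooth analysis

The subdifferential of a convex function $F:\mathbb R^n\to\mathbb R$ is upper semicontinuous (U.S.C.) with nonempty compact convex values. A differential inclusion whose right-hand side has these properties on an open set has local absolutely continuous solutions (Aubin & Cellina (1984)).

**Lemma 2.1.** (Chain rule; see Forti et al. (2006).) *Let $F$ be finite and convex, and let $x(\cdot)$ be absolutely continuous. For a.e. $t$, we have $\frac{d}{dt}F(x(t))=\langle g,\dot x(t)\rangle$ for all $g\in\partial F(x(t))$.*

### 2.2. Distance function

For a nonempty closed convex set $K$, the distance $d_K$ is convex and 1-Lipschitz. The function $d_K^2/2$ is convex with 1-Lipschitz gradient. The projection onto $K$ is denoted by $\pi_K$.

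### 2.3. Strongly log-concave measures

This subsection is needed only for Section 4. Let $\mathsf d_2$ be the quadratic Wasserstein distance, and put $\operatorname{Ent}_\mu(h)=\int h\log h\,d\mu-\int h\,d\mu\,\log\int h\,d\mu$.

**Lemma 2.2.** (Bakry & Émery (1985); Otto & Villani (2000).) *Let $\mu$ be a probability measure with density $e^{-V}$, where $V(y)-\|y\|^2/(2s^2)$ is convex. For locally Lipschitz $u\in L^2(\mu)$ and probability measures $\nu\ll\mu$,*

$$\operatorname{Ent}_\mu(u^2)\le2s^2\int\|\nabla u\|^2d\mu,\qquad \mathsf d_2(\nu,\mu)^2\le2s^2\operatorname{Ent}_\mu\Big(\frac{d\nu}{d\mu}\Big).\tag{4}$$

*Consequently, if $d\nu/d\mu$ is positive and $C^1$, then*

$$\mathsf d_2(\nu,\mu)\le s^2\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|_{L^2(\nu)}.\tag{5}$$

## 3. Problem formulation and neural network model

Fix an initial point $x_0\in\mathbb R^n$. The parameters are chosen as follows, which is possible for every program (1).

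**Assumption 1.** $\Omega\subset\overline B(x_0,R)$, and

$$\lambda>M_f:=\sup\{\|g\|:g\in\partial f(x),\ x\in\overline B(x_0,3R)\}.$$

We first record the standard exact penalty property; compare Lemma 3.1 of Qin et al. (2016).

**Lemma 3.1.** *Under Assumption 1, the minimizers of $F_\lambda$ on $\mathbb R^n$ are exactly the optimal solutions of (1).*

PROOF. On $\overline B(x_0,3R)$ we have

$$F_\lambda(x)\ge f(\pi_\Omega(x))+(\lambda-M_f)d_\Omega(x).$$

So the minimizers of $F_\lambda$ on this ball are the optimal solutions of (1). They are interior points of the ball, hence global minimizers. The set of global minimizers is convex and meets $\overline B(x_0,3R)$ only inside $\overline B(x_0,R)$. It therefore has no other points. ∎

We define the network for any U.S.C. map $A$ on $\mathbb R^n$ with nonempty compact values. For problem (1) we take $A=\partial F_\lambda$. The set $S=\{x:0\in A(x)\}$ is closed. On the open set $\mathcal O=\{(x,W):x\notin S,\ W\succ0\}$, the precise form of (3) is

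$$\begin{gathered}(\dot x,\dot W)\in-\operatorname{co}\Big\{(v,vv^T):v=\frac{W^2g}{\|W^2g\|},\ g\in A(x)\Big\},\\ x(0)=x_0,\qquad W(0)=RI.\end{gathered}\tag{6}$$

The convex hull allows for sliding motion and for arbitrarily fast switching between subgradients.

**Definition 3.1.** A *state* of network (6) is a maximal absolutely continuous solution $(x,W):[0,T)\to\mathcal O$. The network halts at the *settling time* $T$. If $x_0\in S$, we put $T=0$.

We do not assume that states are unique. All results below hold for every state.

**Lemma 3.2.** *States exist. Each state satisfies $\|\dot x\|\le1$, $\|\dot W\|_F\le1$, $W\preceq RI$ and*

$$\operatorname{tr}W(t)=nR-t.\tag{7}$$

*Hence $T\le nR$ and the limit $(x(T),W(T))$ exists. Moreover, either $x(T)\in S$ or $W(T)$ is singular.*

PROOF. The right-hand side of (6) is U.S.C. on $\mathcal O$ with nonempty compact convex values, which gives existence. Every $v$ in (6) is a unit vector, so $-\dot W$ is positive semidefinite with trace one. This gives the bounds and (7). If the limit belonged to $\mathcal O$, the solution could be continued. ∎

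It remains to exclude a singular $W(T)$ at a nonoptimal point. The next lemma is the key step.

**Lemma 3.3.** *Let $t<T$ and $y\in\overline B(x_0,R)$. Suppose that*

$$\langle g,x(s)-y\rangle\ge0\qquad\text{for all }s\in[0,t],\ g\in A(x(s)).\tag{8}$$

*Then $y$ lies in the ellipsoid $x(t)+W(t)\overline B$.*

PROOF. Put $\xi=W^{-1}(x-y)$, so that $\|\xi(0)\|\le1$. At almost every time there is a finite convex combination with

$$\dot x=-\sum_i\alpha_iv_i,\qquad\dot W=-\sum_i\alpha_iv_iv_i^T,\qquad v_i=\frac{W^2g_i}{\|W^2g_i\|},\quad g_i\in A(x).\tag{9}$$

Differentiating $W\xi=x-y$ gives

$$W\dot\xi=\dot x-\dot W\xi=\sum_i\alpha_i(\langle v_i,\xi\rangle-1)v_i.$$

Therefore

$$\frac12\frac{d}{ds}\|\xi\|^2=\sum_i\alpha_iz_i(\langle v_i,\xi\rangle-1),\qquad z_i:=\langle W^{-1}v_i,\xi\rangle=\frac{\langle g_i,x-y\rangle}{\|W^2g_i\|}.$$

By (8), $0\le z_i\le\|W^{-1}\|\,\|\xi\|$. Thus, at almost every time at which $\|\xi\|>1$,

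$$\frac{d}{ds}(\|\xi\|-1)\le\|W^{-1}\|(\|\xi\|-1).$$

Since $W^{-1}$ is bounded on $[0,t]$, Gronwall's inequality shows that $(\|\xi\|-1)_+$ vanishes there. ∎

Let $f^*$ be the optimal value of (1), and put $\Delta=\max_{\overline B(x_0,R)}F_\lambda-f^*$. Let $w(t)$ be the least eigenvalue of $W(t)$.

**Theorem 3.1.** *Let Assumption 1 hold and let $A=\partial F_\lambda$. Every state of network (6) reaches an optimal solution of (1) at a time*

$$T\le nR.$$

*Moreover, $F_\lambda(x(t))$ is nonincreasing, the ellipsoid $x(t)+W(t)\overline B$ contains all optimal solutions, and*

$$F_\lambda(x(t))-f^*\le\frac{w(t)}{R}\Delta\le\Big(1-\frac{t}{nR}\Big)\Delta,\qquad0\le t\le T.\tag{10}$$

PROOF. We may assume that $x_0$ is not optimal, so that $\Delta>0$. In (9), put

$$\kappa=\sum_i\frac{\alpha_i}{\|W^2g_i\|},\qquad\bar g=\frac1\kappa\sum_i\frac{\alpha_ig_i}{\|W^2g_i\|}\in\partial F_\lambda(x).$$

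Then $\dot x=-\kappa W^2\bar g$, and Lemma 2.1 gives $\frac{d}{dt}F_\lambda(x(t))=-\kappa\|W\bar g\|^2\le0$.

Fix $t<T$. By this monotonicity and the subgradient inequality, (8) holds whenever $F_\lambda(y)\le F_\lambda(x(t))$. Lemma 3.3 yields

$$\{y\in\overline B(x_0,R):F_\lambda(y)\le F_\lambda(x(t))\}\subset x(t)+W(t)\overline B.\tag{11}$$

In particular, the ellipsoid contains every optimal solution.

Let $x^*$ be one of them, and put $\theta=(F_\lambda(x(t))-f^*)/\Delta\in(0,1]$. By convexity, the left side of (11) contains $(1-\theta)x^*+\theta\overline B(x_0,R)$, which is a ball of radius $\theta R$. Hence $w(t)\ge\theta R$. Together with (7), this proves (10) for $t<T$. The assertions extend to $t=T$ by continuity.

If $x(T)$ were not optimal, then $x(T)\notin S$ by Lemma 3.1, and $w(T)>0$ by (10). This contradicts Lemma 3.2. ∎

**Remark 1.** The classical ellipsoid method changes $W^2$ by a rank-one term, up to rescaling, in order to reduce the volume. In (3), by contrast, $\frac{d}{dt}W^2=-(Wvv^T+vv^TW)$. This choice makes the loss of trace pay exactly for the elapsed time. Given $g$, the right-hand side of (3) takes $O(n^2)$ arithmetic operations and no matrix inversion.

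The deadline does not depend on convexity as such.

**Theorem 3.2.** *Let $A$ be U.S.C. with nonempty compact values. Suppose that some $x^*\in\overline B(x_0,R)$ satisfies $\langle g,x-x^*\rangle>0$ for all $x\notin S$ and $g\in A(x)$. Then every state of (6) reaches $S$ by time $nR$.*

PROOF. Suppose that $x(T)\notin S$. The graph of $A$ over $x([0,T])$ is compact, and $\langle g,x-x^*\rangle$ is positive on it. Thus, for some $\theta\in(0,1)$, condition (8) holds for all $t<T$ and all $y\in(1-\theta)x^*+\theta\overline B(x_0,R)$. Lemma 3.3 gives $W(T)\succeq\theta RI$, contrary to Lemma 3.2. ∎

**Remark 2.** Theorem 3.2 covers the gradients of $C^1$ pseudoconvex functions with a minimizer in $\overline B(x_0,R)$. Under Assumption 1 it also covers the $\varepsilon$-subdifferential $A=\partial_\varepsilon F_\lambda$. In that case $\langle g,x-x^*\rangle\ge F_\lambda(x)-f^*-\varepsilon$. So a network that receives arbitrary $\varepsilon$-subgradients reaches $\{F_\lambda\le f^*+\varepsilon\}$ by time $nR$.

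The linear length bound also survives Euler discretization.

**Theorem 3.3.** *Let Assumption 1 hold, and put $W_0=2RI$ and $h_k=1/(8k+8)$. As long as $x_k$ is not optimal, choose $g_k\in\partial F_\lambda(x_k)$ and set*

$$v_k=\frac{W_k^2g_k}{\|W_k^2g_k\|},\qquad\eta_k=h_k\frac{\|W_k^2g_k\|}{\|W_kg_k\|},$$

$$x_{k+1}=x_k-\eta_kv_k,\qquad W_{k+1}=W_k-\eta_kv_kv_k^T.$$

*Then $\sum_k\|x_{k+1}-x_k\|\le2nR$, and the sequence stops at, or converges to, an optimal solution of (1).*

PROOF. Suppose that $W_k\succ0$ and put $u_k=W_k^{-1}v_k$. Then $\eta_k\langle v_k,u_k\rangle\le\eta_k\|u_k\|=h_k<1/2$, so $W_{k+1}\succ0$. Taking traces gives $\sum\eta_k\le2nR$, which is the length bound.

For $\xi_k=W_k^{-1}(x_k-y)$, direct substitution gives

$$\xi_{k+1}=\xi_k-\frac{\eta_k(1-\langle v_k,\xi_k\rangle)}{1-\eta_k\langle v_k,u_k\rangle}\,u_k.$$

If $F_\lambda(y)\le F_\lambda(x_k)$, then $\langle u_k,\xi_k\rangle\ge0$. If also $\|\xi_k\|\le1$, it follows that $\|\xi_{k+1}\|^2\le\|\xi_k\|^2+16h_k^2$. Note that $\sum16h_k^2<1/2$.

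Suppose that the sequence is infinite and its limit is not optimal. Then $\inf_kF_\lambda(x_k)>f^*$. All $y$ in a small ball $\overline B(x^*,r)$ around an optimal solution satisfy $\|\xi_0\|^2\le1/2$ and $F_\lambda(y)\le\inf_kF_\lambda(x_k)$. By induction, this ball lies in every ellipsoid $x_k+W_k\overline B$. Hence $W_k\succeq rI$ and $\eta_k\ge rh_k$, which contradicts $\sum\eta_k<\infty$. ∎

## 4. The optimal order of the settling time and examples

### 4.1. A lower bound

**Definition 4.1.** Fix $x_0$ and $\Omega=\overline B(x_0,R)$. A *local law* assigns to each convex 1-Lipschitz $f$ a nonempty set of 1-Lipschitz curves $[0,\infty)\to\mathbb R^n$ starting at $x_0$, subject to the following condition. If $x(\cdot)$ is assigned to $f$, and $\tilde f=f$ near $x([0,t])$, then some curve assigned to $\tilde f$ agrees with $x(\cdot)$ on $[0,t]$.

This definition allows unlimited memory and computation. The hypercube argument of Friedman & Linial (1993) gives the following bound, which is proved in Appendix 6.1.

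**Proposition 4.1.** *For every local law and every $\eta\in(0,1)$, there are a convex piecewise linear $f$ and a curve assigned to it that does not reach an optimal solution before time $(1-\eta)\sqrt n\,R$.*

### 4.2. A switched network with bounded memory

Network (6) minimizes exactly over a ball of radius $\rho$ in time $n\rho$. To move this small ball efficiently, we use a random point that follows a nested sequence of sets and rarely changes its position.

**Proposition 4.2.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le R$, and let $K_0\supset\dots\supset K_J$ be closed convex sets with a common point in $\overline B(0,R)$. One can construct random vectors $X_0,\dots,X_J$, where the law of $(X_0,\dots,X_j)$ depends only on $R,\varepsilon,K_0,\dots,K_j$, such that*

*(a) $\mathbb E\,d_{K_j}(X_j)\le\varepsilon$ for every $j$;*

*(b) $\|\mathbb EX_0\|+\sum_j\mathbb E\|X_{j+1}-X_j\|\le C_0\sqrt n\,R$;*

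*(c) $\sum_j\mathbb P(X_{j+1}\ne X_j)\le C_0\,n\sqrt{R/\varepsilon}$.*

The order of movement in (b) is that of Chen & Liang (2026), and we do not claim it as new. The memory bound needs (c) at the same time, so Appendix 6.3 gives a complete proof.

Let $n\ge2$ and translate so that $x_0=0$. Put

$$\rho=Rn^{-9},\qquad\varepsilon=\frac{\rho}{24n^2},\qquad K_0=\overline B(0,2R).\tag{12}$$

The *switched network* performs the following rounds for $j=0,1,\dots$.

1. Move at unit speed along a segment to
$$q_j=\Big(1-\frac1n\Big)\mathbb EX_j+\frac1nb_j,$$
where $b_j$ is the centroid of $K_j$ and $X_j$ comes from Proposition 4.2.
2. Run (6) from $(q_j,\rho I)$ with $A=\partial\big(F_\lambda+2\lambda d_{\overline B(q_j,\rho)}\big)$, until it halts at a point $z_j$.
3. If $0\in\partial F_\lambda(z_j)$, stop. Otherwise store one more half-space by setting
$$K_{j+1}=K_j\cap\{y:\langle z_j-q_j,y-q_j\rangle\ge0\}.$$

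Only the mean of $X_j$ is used. Thus $q_j$ is a deterministic function of the ordered list of stored half-spaces.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $n\ge2$ and under Assumption 1, every run of the switched network stops at an optimal solution of (1) by time $C\sqrt n\,R$ and stores at most $Cn^{17/2}$ half-spaces.*

The proof is in Appendix 6.2. As in Definition 4.1, the time counts motion and not the evaluation of $q_j$. The constant produced by the proof is very large, so the theorem concerns only the order of growth.

### 4.3. Examples

**Example 1.** Take $f(x)=x_1^2+x_2^2$ and $\Omega=[0,3]\times[0,2]$, a test problem of Qin et al. (2016). Let $x_0=re$ be an interior point of $\Omega$, with $\|e\|=1$. The state of (2) is $\exp(-2t/\sigma)x_0$, which never reaches the solution $0$. The state of (6) is

$$x(t)=(r-t)e,\qquad W(t)=RI-t\,ee^T,$$

and it settles at time $r$.

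**Example 2.** No scalar gain gives (2) a polynomial deadline at bounded speed. We do not claim exponentially long gradient curves as new: we recall that such lower bounds were announced by S. Bubeck and collaborators. The passage from a curve to a convex function follows the idea of Durand-Cartagena & Lemenant (2019).

Let $n=2k+1$ and $Q=2^k$. For $t\in[0,1]$, put

$$\gamma(t)=\big(t,\ a_1\cos\omega_1t,\ a_1\sin\omega_1t,\ \dots,\ a_k\cos\omega_kt,\ a_k\sin\omega_kt\big),\qquad a_j^2\omega_j^2=2^{j-1}.$$

Then $\|\gamma'\|^2=Q$ and $\langle\gamma'(s),\gamma(s+u)-\gamma(s)\rangle=u\phi_k(u)$, where

$$\phi_j(u)=1+\sum_{i\le j}2^{i-1}\frac{\sin\omega_iu}{\omega_iu}.$$

Choose the frequencies successively so large that $\sum a_j^2\le1/4$ and $\phi_j>0$ on $[0,1]$. This is possible by induction. Near zero, $\phi_{j-1}>2^{j-2}$, while the new term is at least $-2^{j-3}$. Away from zero, the new term tends uniformly to zero as $\omega_j\to\infty$.

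Choose $b>0$ with $\phi_k(u)/Q\ge1/(1+bu/2)$ on $[0,1]$. Then

$$1-bu\,\phi_k(u)/Q\le e^{-bu},\qquad|u|\le1.\tag{13}$$

For $u\ge0$ this follows from $1-e^{-z}\le z/(1+z/2)$, and for $u<0$ it follows from $\phi_k\le Q$. Let $f(y)$ be the maximum of $e^{-b}\big(1+bQ^{-1/2}\|y-\gamma(1)\|\big)$ and of the affine functions

$$e^{-bs}\Big(1-\frac bQ\langle\gamma'(s),y-\gamma(s)\rangle\Big),\qquad s\in[0,1].$$

By (13) and $\|\gamma(t)-\gamma(1)\|\le\sqrt Q(1-t)$, we have $f(\gamma(t))=e^{-bt}$. Hence a positive multiple of $-\gamma'(t)$ lies in $\partial f(\gamma(t))$. The function $f$ is convex and subanalytic. It has a sharp minimum at $\gamma(1)$, so its Łojasiewicz exponent there is $0$.

Take $x_0=\gamma(0)$ and $\Omega=\overline B(x_0,2)$, which contains $\gamma$ in its interior. By uniqueness, the state of (2) traces $\gamma$, and a scalar gain only changes its parametrization. At speed at most one it needs time at least $\sqrt Q=2^{(n-1)/4}$. Network (6) solves the same problem by time $2n$.

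## 5. Conclusions

An anti-Hebbian weight matrix turns the distance-penalty network into one with a universal deadline. Under Assumption 1, it solves every program (1) exactly by time $nR$ at speed at most one, and its weights bound the remaining error throughout. A switched version reaches the optimal order $\sqrt n\,R$ with polynomially many stored half-spaces. We do not know whether a closed-form autonomous network of the same kind as (3) can also attain that order.

## 6. Appendix

### 6.1. The proof of Proposition 4.1

PROOF. Let $x_0=0$, $a=R/\sqrt n$ and $\beta=\eta/(4n)$. For $e\in\{-1,1\}^n$, put

$$f_e(x)=\max_i\beta^i|x_i-ae_i|.$$

Its unique minimizer is $ae\in\Omega$. We may assume that every curve assigned to any $f_e$ reaches $ae$ by time $\sqrt n\,R$. Until it does, it stays in $\overline B(0,\sqrt n\,R)$.

For such a curve, let $t_i$ be the first time at which $\max_{l\le i}|x_l-ae_l|\le\eta a$. Then $t_1\ge(1-\eta)a$. On $[0,t_i]$, one of the first $i$ terms of $f_e$ is at least $\beta^i\eta a$. Every later term is at most $2\beta^{i+1}\sqrt n\,R=\beta^i\eta a/2$, for either choice of its sign. So near $x([0,t_i])$, the function $f_e$ does not depend on $e_{i+1},\dots,e_n$.

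By Definition 4.1, we can therefore arrange that $e_{i+1}x_{i+1}(t_i)\le0$ without changing the curve on $[0,t_i]$. Then $t_{i+1}\ge t_i+(1-\eta)a$. Induction gives $t_n\ge(1-\eta)\sqrt n\,R$. ∎

### 6.2. The proof of Theorem 4.1

PROOF. Fix an optimal solution $x^*$.

*Step 1: every $K_j$ contains $\overline B(x^*,\rho)$.* This is clear for $K_0$. Suppose that it holds for $K_j$. Proposition 4.2(a) and convexity give $d_{K_j}(q_j)\le\varepsilon$. Hence $\overline B(q_j,3\rho)\subset\overline B(0,3R)$, and there the subgradients of $F_\lambda$ have norm at most $M_f+\lambda<2\lambda$.

Theorem 3.1 therefore applies to the minimization of $F_\lambda$ over $\overline B(q_j,\rho)$. It shows that $z_j$ solves this problem and is reached within time $n\rho$. If the network stops, then $z_j$ solves (1) by Lemma 3.1.

Otherwise $\|z_j-q_j\|=\rho$, and the optimality condition gives $\kappa(q_j-z_j)\in\partial F_\lambda(z_j)$ for some $\kappa>0$. The subgradient inequality yields $\langle z_j-q_j,x^*-q_j\rangle\ge\rho^2$. Thus $\overline B(x^*,\rho)\subset K_{j+1}$.

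*Step 2: the number of rounds.* Suppose that rounds $0,\dots,N-1$ do not stop. Let $Z_j$ be uniform on $K_j$, and put

$$\beta_j=\mathbb P(Z_j\notin K_{j+1}),\qquad P_j=\mathbb P(X_{j+1}\ne X_j).$$

By Step 1,

$$\sum_{j<N}\beta_j\le\log\frac{\operatorname{vol}K_0}{\operatorname{vol}K_N}\le n\log(2n^9).\tag{14}$$

Fix $j<N$ and put $\ell(y)=\langle q_j-z_j,y-q_j\rangle/\rho$, so that $K_{j+1}=K_j\cap\{\ell\le0\}$. Let $w\ge2\rho$ be the length of the interval $\ell(K_j)$. The set $K_j$ contains two cones over any section $K_j\cap\{\ell=c\}$, with heights summing to $w$. So the density of $\ell(Z_j)$ is at most $n/w$, and $\mathbb E|\ell(Z_j)|\ge w/(4n)$.

The mixture $\nu=(1-1/n)\operatorname{Law}(X_j)+(1/n)\operatorname{Law}(Z_j)$ has mean $q_j$. Hence

$$\int\ell_+\,d\nu=\frac12\int|\ell|\,d\nu\ge\frac{w}{8n^2}.\tag{15}$$

On the other hand, $\ell_+\le w+\varepsilon+d_{K_j}$ and $\ell_+\le d_{K_{j+1}}$. Apply the first bound when $X_{j+1}\ne X_j$, and the second when $X_{j+1}=X_j$. This gives $\mathbb E\ell_+(X_j)\le wP_j+3\varepsilon$. Similarly, $\mathbb E\ell_+(Z_j)\le w\beta_j+\varepsilon$.

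By (12), $3\varepsilon\le w/(16n^2)$. So (15) implies $P_j+\beta_j\ge1/(16n^2)$. Summing, and using (14) and Proposition 4.2(c), we obtain

$$N\le16n^2\Big(C_0n\sqrt{24n^{11}}+n\log(2n^9)\Big)\le C_1n^{17/2}$$

for an absolute constant $C_1$. In particular, the network stops.

*Step 3: the time.* Let round $N$ be the last one. We have $b_0=0$, and $\|b_{j+1}-b_j\|\le4R\beta_j$ because $K_0$ has diameter $4R$. By Proposition 4.2(b) and (14), the straight moves take time at most

$$C_0\sqrt n\,R+4R\log(2n^9)+N\rho.$$

The runs of (6) take time at most $(N+1)n\rho$. Since $Nn\rho\le C_1\sqrt n\,R$, the total is at most $C\sqrt n\,R$. ∎

### 6.3. The proof of Proposition 4.2

Put $L=2^{15}$ and $\delta_0=\frac12e^{-4L}$. We begin with a reverse form of Jensen's inequality.

**Lemma 6.1.** *Let $\mu$ and $s$ be as in Lemma 2.2. Let $D\ge0$ be a $C^1$ function with $\|\nabla D\|^2\le2LD/s^2$. If $\delta:=-\log\int e^{-D}d\mu\le\delta_0$, then $\int D\,d\mu\le4\delta$.*

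PROOF. Since $\min(D,1)\le1.6(1-e^{-D})$, we have

$$P:=\mu(D>1)\le\int\min(D,1)\,d\mu\le1.6\delta\le e^{-4L}.$$

The function $u=(\sqrt D-1)_+$ is Lipschitz, with $\|\nabla u\|^2\le\frac{L}{2s^2}\mathbf 1_{\{D>1\}}$ a.e. It vanishes outside a set of measure $P$, so Jensen's inequality gives $\operatorname{Ent}_\mu(u^2)\ge4L\int u^2d\mu$. By (4), $\operatorname{Ent}_\mu(u^2)\le LP$. Hence $\int u^2d\mu\le0.4\delta$, and

$$\|\sqrt D\|_{L^2(\mu)}\le\sqrt{1.6\delta}+\sqrt{0.4\delta}\le2\sqrt\delta.\qquad∎$$

PROOF OF PROPOSITION 4.2. Rescale so that $R=\sqrt n$. Put

$$\tau_k=2^{-k},\qquad s_k=256^{-k},\qquad c_k=s_k^2/\tau_k=L^{-k}.$$

Let $m$ be the least positive integer with $4R\cdot64^{-m}\le\varepsilon$. Then $8^m\le16\sqrt{R/\varepsilon}$.

*Step 1: potentials.* Set $U_m^{-1}=0$ and $U_m^j=d_{K_j}^2/(2c_m)$ for $0\le j\le J$. Interpolate linearly in the superscript $t\in[-1,J]$. With $G$ a standard Gaussian vector, define for $k=m-1,\dots,0$

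$$U_k^t(x)=-\tau_k\log\mathbb E\exp\big(-U_{k+1}^t(x+s_kG)/\tau_k\big).$$

This recursion has the form familiar from the Parisi formula (see Panchenko (2013)). Let $\mu_k^{t,x}$ be the probability measure with density proportional to

$$\exp\Big(-\frac{U_{k+1}^t(y)}{\tau_k}-\frac{\|y-x\|^2}{2s_k^2}\Big).$$

Each $U_k^t(x)$ is nonnegative, and is continuous and nondecreasing in $t$. It is convex in $x$, since marginals of log-concave functions are log-concave (Prékopa (1973)). Its gradient is $1/c_k$-Lipschitz. For $k=m$ this is Section 2.2, and for $k<m$ it follows from

$$\nabla^2U_k^t(x)=c_k^{-1}\big(I-s_k^{-2}\operatorname{Cov}\mu_k^{t,x}\big).$$

Let $z\in\overline B(0,R)$ be a common point of the sets. Gaussian integration and downward induction on $k$ give

$$U_k^t(x)\le\frac{\|x-z\|^2}{2c_k}+\frac n2\log(1+L)\sum_{i\ge k}\tau_i.$$

In particular,

$$U_0^t(0)\le11n.\tag{16}$$

*Step 2: estimates over a short interval.* Let $k<m$ and $t\le t'$, and suppose that $U_k^{t'}(x)-U_k^t(x)\le\delta_0\tau_k$. Put $D=(U_{k+1}^{t'}-U_{k+1}^t)/\tau_k$. By Step 1,

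$$0\le D(y+h)\le D(y)+\langle\nabla D(y),h\rangle+\frac{L}{2s_k^2}\|h\|^2.$$

Minimizing the right side over $h$ shows that $\|\nabla D\|^2\le2LD/s_k^2$. Also,

$$-\log\int e^{-D}d\mu_k^{t,x}=\frac{U_k^{t'}(x)-U_k^t(x)}{\tau_k}.$$

Lemma 6.1 therefore gives

$$\int(U_{k+1}^{t'}-U_{k+1}^t)\,d\mu_k^{t,x}\le4\big(U_k^{t'}(x)-U_k^t(x)\big).\tag{17}$$

By definition, $\int e^{U_{k+1}^t/\tau_k}d\mu_k^{t,x}=e^{U_k^t(x)/\tau_k}$. Jensen's inequality then gives $\int U_{k+1}^t\,d\mu_k^{t,x}\le U_k^t(x)$. Adding (17), we obtain

$$\int U_{k+1}^{t'}\,d\mu_k^{t,x}\le4U_k^{t'}(x).\tag{18}$$

Finally, for any $x'$, the gradient of $\log(d\mu_k^{t,x}/d\mu_k^{t',x'})$ is $\nabla D+(x-x')/s_k^2$. By (5) and (17),

$$\mathsf d_2(\mu_k^{t,x},\mu_k^{t',x'})\le\|x-x'\|+s_k\sqrt{8L\delta_0}\le\|x-x'\|+s_k.\tag{19}$$

*Step 3: random paths.* We construct right-continuous step functions $Y_0,\dots,Y_m$ on $[-1,J]$. Each has finitely many *renewal times*, the first being $-1$, and is constant between them. Let $Y_0\equiv0$, with no further renewals.

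Suppose that $Y_k$ and its renewal times are given. After a renewal of $Y_{k+1}$ at time $t$, let the next one be the first $t'>t$ at which either $Y_k$ renews or

$$U_k^{t'}(Y_k(t))-U_k^t(Y_k(t))=\delta_0\tau_k.$$

Conditionally on $Y_k$, give $Y_{k+1}(t)$ the law $\mu_k^{t,Y_k(t)}$ at each renewal time $t$. Join consecutive values, as a Markov chain, by their optimal $\mathsf d_2$-coupling. These couplings are unique and depend measurably on the marginals (Villani (2009), Theorem 9.4 and Corollary 5.22).

Set $X_j=Y_m(j)$. The construction up to time $j$ uses only $K_0,\dots,K_j$.

*Step 4: the bounds.* Let $N_k$ be the number of renewals of $Y_k$ after time $-1$, and let $M_k$ be the total length of its jumps. Let $H_k$ be the sum of $U_k^{t'}(Y_k(t))-U_k^t(Y_k(t))$ over its renewal intervals $[t,t']$, the last of which ends at $J$.

The renewal intervals of $Y_{k+1}$ refine those of $Y_k$, and Step 2 applies on each of them. The renewal rule, (17) and (19) give, respectively,

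$$N_{k+1}\le N_k+\frac{H_k}{\delta_0\tau_k},\qquad\mathbb EH_{k+1}\le4\,\mathbb EH_k,\qquad\mathbb EM_{k+1}\le\mathbb EM_k+s_k\mathbb EN_{k+1}.$$

We have $N_0=M_0=0$, and $H_0\le11n$ by (16). It follows that

$$\mathbb EN_{k+1}\le\frac{13n}{\delta_0}8^k,\qquad\mathbb EM_m\le\frac{13n}{\delta_0}\sum_{k\ge0}32^{-k}\le\frac{14n}{\delta_0}.$$

The vector $Y_m(-1)$ is a centered Gaussian, and $n=\sqrt n\,R$ in our units. Together with $8^m\le16\sqrt{R/\varepsilon}$, this proves (b) and (c) with $C_0=26/\delta_0$.

Lastly, (18) gives $\mathbb EU_{k+1}^t(Y_{k+1}(t))\le4\,\mathbb EU_k^t(Y_k(t))$ for every $t$. By (16),

$$\mathbb E\,d_{K_j}(X_j)^2\le22n\,c_m4^m=22n\,2^{-13m}\le(4R\cdot64^{-m})^2\le\varepsilon^2.$$

This proves (a). ∎
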